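# The order of convergence of Fisher information regularization schemes for Wasserstein gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lu and Wang introduced a Fisher information regularized scheme for Wasserstein gradient flows and showed that it is first order consistent. We prove global error estimates for this scheme, and show that they are sharp whenever they fall below first order. The error is measured by the square root of the relative internal energy. It is $O(\tau)$ for smooth positive solutions with zero normal derivative, and of exact order $\tau^{3/4}$ for all other smooth positive solutions. For porous medium diffusion with exponent $m$ and a smooth free boundary, the scheme is first order if and only if $m<5/4$. For $m>5/4$ its exact order is $(2m-1)/(6(m-1))$. Drift and interaction potentials need not be convex, and nothing is assumed about the iterates.

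**Keywords:** Time discretization; Gradient flow; Fisher information; Relative energy; Boundary layer.

## 1. Introduction

We study the equation
$$\partial_t\rho=\nabla\cdot[\rho\nabla(U'(\rho)+V+W*\rho)]\tag{1.1}$$
for a probability density on a smooth bounded domain $\Omega\subset\mathbb R^n$, with no flux through the boundary. Here $W*\rho=\int W(\cdot,y)\rho(y)\,dy$. The heat, Fokker–Planck, porous medium and aggregation diffusion equations all have this form. Each is the Wasserstein gradient flow of
$$\mathcal E(\rho)=\int_\Omega U(\rho)+V\rho+\tfrac12(W*\rho)\rho\,dx .$$

The scheme of Jordan, Kinderlehrer and Otto (JKO) [11] respects this structure, but each step contains an optimal transport problem. Li, Lu and Wang [13] replace that problem by a single time step of the Benamou–Brenier formula [4], and add the Fisher information $\mathcal I(\rho)=\int\rho|\nabla\log\rho|^2$. Writing their momentum as $\tau\rho v$ and dividing their cost by $2\tau$ gives
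$$\begin{cases}(\rho^{k+1},v^{k+1})\in\arg\min\limits_{\rho,v}\ \dfrac\tau2\displaystyle\int\rho|v|^2+\varepsilon\,\mathcal I(\rho)+\mathcal E(\rho),\qquad \varepsilon=\tfrac12\beta^{-2}\tau,\\[2mm] \text{s.t. }\ \rho+\tau\nabla\cdot(\rho v)=\rho^k,\qquad \rho v\cdot\nu=0,\end{cases}\tag{1.2}$$
where $\nu$ is the outer normal and $\beta>0$ is a parameter. Their main theorem says that (1.2) is first order consistent with (1.1). The remainder in its proof contains derivatives of the unknown minimizer, so it gives no error bound.

More is known for neighboring methods. The JKO scheme is first order in the Wasserstein distance for energies convex along generalized geodesics and data of finite slope [1]. Convergence of its entropic regularization is proved in [7, 3], and Baradat and Cherf [2] obtain the rate $\sqrt\alpha+\sqrt\tau$ at regularization level $\alpha\tau$ under convexity assumptions. Closest to (1.2) is the scheme of Cancès, Gallouët and Todeschi [6], which has $\varepsilon=0$ and uses upstream finite volumes. They prove its convergence for the linear Fokker–Planck equation with positive data. We know of no error estimate for (1.2) itself.

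We compare (1.2) with a solution $\bar\rho$ of (1.1) through
$$\mathcal D(\rho|\bar\rho)=\int U(\rho)-U(\bar\rho)-U'(\bar\rho)(\rho-\bar\rho).$$
This is the relative entropy when $U=\rho\log\rho$, and the squared $L^2$ distance when $U=\rho^2$. For fixed $\beta$, Theorem 3.1 gives the following size of $\max_k\mathcal D(\rho^k|\bar\rho(k\tau))^{1/2}$.

| Solution | Error |
|---|---|
| smooth, positive, $\partial_\nu\bar\rho\equiv0$ | $O(\tau)$ |
| smooth, positive, $\partial_\nu\bar\rho\not\equiv0$ | $\asymp\tau^{3/4}$ |
| smooth free boundary, $1<m<5/4$ | $O(\tau)$ |
| smooth free boundary, $m=5/4$ | $\asymp\tau\sqrt{\log(1/\tau)}$ |
| smooth free boundary, $m>5/4$ | $\asymp\tau^{\frac{2m-1}{6(m-1)}}$ |

In the last three rows $U=\rho^m/(m-1)$. When $m\ge2$ the initial datum has infinite Fisher information, and we cut it off in a thin layer.

The proof uses the relative energy method, developed for energies with gradient terms in [10] and applied to Lagrangian schemes in [9, 14]. Comparing the minimizer with a backward Euler step is an idea from [6]. We take that step for a linear transport equation, whose velocity we are free to choose. The exact velocity gives the upper bound, and a perturbed velocity gives the lower bound. The layers behind the loss of order are known in stationary problems: see [8, 12] for the edge of a Thomas–Fermi state and [5] for boundary layers in quantum drift-diffusion.

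Section 2 constructs the transport competitor. Section 3 states and proves the error estimates. Examples are given in Section 4, and Section 5 discusses the scope of the result.

## 2. Semi-discretization and a transport competitor

### 2.1. The variational problem

We assume throughout:

**(A1)** $V$ and $W(x,y)=W(y,x)$ are smooth up to the boundary. The function $U\in C[0,\infty)\cap C^\infty(0,\infty)$ satisfies $U(0)=0$ and $U''>0$. The pressure $P(s)=sU'(s)-U(s)\ge0$ satisfies $P(s)\le C(1+s+U(s)_+)$.

For a function $F$ we write $F(s|r)=F(s)-F(r)-F'(r)(s-r)$, with $F(0|0)=0$. We set $\mathcal I(\rho)=4\int|\nabla\sqrt\rho|^2$, and let $\mathcal K$ be the set of probability densities with $\sqrt\rho\in H^1(\Omega)$ and $\int U(\rho)<\infty$. The constraint in (1.2) means
$$\int\varphi(\rho-\rho^k)=\tau\int\rho v\cdot\nabla\varphi\qquad\text{for all Lipschitz }\varphi.\tag{2.1}$$

If $\rho^k\in\mathcal K$, then (1.2) has a minimizer with $\rho^{k+1}\in\mathcal K$. Indeed, $(\rho^k,0)$ is admissible. Along a suitable minimizing sequence, $\sqrt\rho$ converges weakly in $H^1$ and strongly in $L^2$, while $\sqrt\rho\,v$ converges weakly in $L^2$. The constraint passes to the limit and the cost is lower semicontinuous. Everything below holds for any choice of minimizers.

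### 2.2. Backward Euler transport

For a smooth orientation preserving diffeomorphism $X$ of $\bar\Omega$, a change of variables gives
$$\mathcal I(X_\#\rho)=\int\rho\,\big|DX^{-T}(\nabla\log\rho-\nabla\log\det DX)\big|^2 .\tag{2.2}$$
Call a smooth vector field $w$ *tangent* if $w\cdot\nu=0$. By (2.2), the derivative of $\mathcal I$ along its flow is
$$\mathcal I'(\rho)[w]=-2\int\rho\,\nabla\log\rho\cdot(\nabla w)\nabla\log\rho-2\int\nabla\rho\cdot\nabla(\nabla\cdot w).$$

**Proposition 2.1 (Transport competitor).** *There is $c_*=c_*(U,n)>0$ with the following property. If $\rho\in\mathcal K$, $w$ is tangent and $\tau\|\nabla w\|_\infty\le c_*$, then there is $\sigma=S_w\rho\in\mathcal K$ such that $\sigma+\tau\nabla\cdot(\sigma w)=\rho$ and*
$$\mathcal I(\sigma)\le\mathcal I(\rho)+\tau\,\mathcal I'(\sigma)[w],\tag{2.3}$$
$$\int U(\sigma)=\int U(\rho)-\tau\int P(\sigma)\nabla\cdot w-\int U(\rho|\sigma).\tag{2.4}$$

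*Proof.* Let $X_h$ be the flow of $w$, let $\rho_h=(X_h)_\#\rho$ and $L=\|\nabla w\|_\infty$, and put
$$\sigma=\tau^{-1}\int_0^\infty e^{-h/\tau}\rho_h\,dh.$$
By (2.2), $\mathcal I(\rho_h)\le C_{w,\rho}(1+h^2)e^{4Lh}$. With $J=\det DX_h$ we have $\int U(\rho_h)=\int U(\rho/J)J$, and the $h$-derivative of the integrand is bounded by $nL\,P(\rho/J)J$. So (A1) and Gronwall's lemma give $\int U(\rho_h)\le C_\rho e^{CLh}$. Both functionals are convex and lower semicontinuous, so Jensen's inequality gives $\sigma\in\mathcal K$ when $c_*$ is small.

For every $h>0$,
$$\sigma=e^{-h/\tau}(X_h)_\#\sigma+\tau^{-1}\int_0^he^{-s/\tau}\rho_s\,ds .$$
Differentiating at $h=0$ gives the equation for $\sigma$. Convexity also gives
$$\mathcal I(\sigma)\le e^{-h/\tau}\mathcal I((X_h)_\#\sigma)+\tau^{-1}\int_0^he^{-s/\tau}\mathcal I(\rho_s)\,ds,$$
with equality at $h=0$. The right derivative at $h=0$ yields (2.3).

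Since $\sigma\in W^{1,1}$, its equation holds a.e. In particular $\rho=0$ a.e. on $\{\sigma=0\}$. Let $U_N$ be the $C^1$ function that equals $U$ on $[1/N,N]$ and is affine on either side. The chain rule and an integration by parts give
$$\int U_N'(\sigma)(\rho-\sigma)=\tau\int\big(\sigma U_N'(\sigma)-U_N(\sigma)\big)\nabla\cdot w,$$
which is (2.4) for $U_N$. As $N\to\infty$, both $U_N$ and $U_N(\cdot|\cdot)$ increase to their limits, and the pressure of $U_N$ is dominated by $P+P(1)$. This proves (2.4). ∎

## 3. Convergence

### 3.1. Assumptions and main theorem

**(A2)** The probability density $\bar\rho$ solves (1.1) on $[0,T]$ with no flux, and is of one of three types.

- **(I)** It is smooth and positive on $[0,T]\times\bar\Omega$, and $\partial_\nu\bar\rho\equiv0$.
- **(II)** It is smooth and positive on $[0,T]\times\bar\Omega$, and $\partial_\nu\bar\rho\not\equiv0$.
- **(III)** $U(s)=s^m/(m-1)$ with $m>1$, and $U'(\bar\rho)=q_+$. Here $q$ is smooth on $[0,T]\times\bar\Omega$, $q<0$ on $\partial\Omega$, and $\nabla q\ne0$ on $\{q=0\}$.

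In types I and II put $q=U'(\bar\rho)$. In type III put $a=1/(m-1)$, so that $\bar\rho=(q_+/(a+1))^a$. Define
$$\phi=q+V+W*\bar\rho,\qquad \xi=-\nabla\phi .$$
These are smooth in $(t,x)$; in type III, use $q$ as a coordinate near $\{q=0\}$ in the integral $W*\bar\rho$. The field $\xi$ is tangent in types I and II. In type III we make it tangent by changing $q$ near $\partial\Omega$, keeping $q$ negative there.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let $d$ be the distance to $\partial\Omega$. We define a width $\delta$, a layer $\Sigma$, a cutoff $\chi_\delta$, a weight $\eta$ and a rate $\omega$ as follows.

| | I | II | III |
|---|---|---|---|
| $\delta$ | not used | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}$ |
| $\Sigma$ | $\emptyset$ | $\{d<2\delta\}$ | $\{q<2\delta\}$ |
| $\chi_\delta$ | $1$ | $\chi(d/\delta)$ | $\chi(q/\delta)$ |
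| $\eta$ | $\varepsilon$ | $\varepsilon+\delta\mathbf 1_\Sigma$ | $\varepsilon(\delta+q_+)^{-2}$ |
| $\omega$ | $\varepsilon^2$ | $\varepsilon^{3/2}$ | $\varepsilon^2\int_\delta^1s^{a-5}ds$ |

In type III,
$$\omega\asymp\begin{cases}\varepsilon^2,&m<5/4,\\ \varepsilon^2\log(1/\varepsilon),&m=5/4,\\ \delta^{a+2}=\varepsilon^{\frac{2m-1}{3(m-1)}},&m>5/4,\end{cases}$$
and $\varepsilon^2+\delta^{a+2}\le C\omega$ for every $m$.

**(A3)** $\beta\le\beta_0$, so that $\tau\le C\varepsilon$. The initial datum is $\rho^0=\bar\rho(0)$, except in type III with $m\ge2$. There $\rho^0$ is $\chi_\delta^2\bar\rho(0)$ normalized to mass one.

Write $t_k=k\tau$ and $\bar\rho^k=\bar\rho(t_k)$. Constants $c,C>0$ depend on the data and on $\beta_0$, but not on $\tau$, $\varepsilon$ or time. We always take $\varepsilon$ sufficiently small.

**Theorem 3.1 (Order of convergence).** *Assume (A1)–(A3).*

*(i) The iterates of (1.2) satisfy*
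$$\max_{t_k\le T}\Big(\mathcal D(\rho^k|\bar\rho^k)+\|\rho^k-\bar\rho^k\|_{L^1}^2\Big)+\tau\sum_{0<t_k\le T}\int\rho^k|v^k-\xi(t_k)|^2\le C\omega .$$

*(ii) Let $0\le t'<t''\le T$. Suppose that $\bar\rho$ is of type III with $m\ge5/4$, or of type II with $\partial_\nu\bar\rho(t,\cdot)\not\equiv0$ for every $t\in[t',t'']$. Then*
$$\tau\sum_{t'<t_k\le t''}\mathcal D(\rho^k|\bar\rho^k)\ge c\,\omega,\qquad \tau\sum_{t'<t_k\le t''}\|\rho^k-\bar\rho^k\|_{L^1}\ge c\,\frac\omega\delta .$$
*Here $c$ and the required smallness of $\varepsilon$ also depend on $t',t''$.*

Every solution of type II admits such an interval, by continuity. The theorem therefore gives the table in Section 1.

### 3.2. Modulated energy

Let $U^*(p)=\sup_{s\ge0}(ps-U(s))$ and $b=\chi_\delta\nabla\log\bar\rho$. At time $t$ define
$$\mathcal B_t(\rho)=\int U(\rho)+U^*(q)-q\rho,\qquad \mathcal J_t(\rho)=\int\rho|\nabla\log\rho-b|^2,\qquad \mathcal M_t=\mathcal B_t+\varepsilon\mathcal J_t.$$
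We often omit $t$. The integrand $B(\rho)$ of $\mathcal B$ equals $U(\rho|\bar\rho)$ where $\bar\rho>0$, and $U(\rho)+|q|\rho$ where $\bar\rho=0$. Thus $\mathcal D\le\mathcal B$.

We record two facts. First,
$$|P(s|\bar\rho)|\le C\,U(s|\bar\rho)\qquad(s\ge0).\tag{3.1}$$
In type III this holds because $P=(m-1)U$. In types I and II, use Taylor's formula on $[\frac12\min\bar\rho,2\max\bar\rho]$. Outside that interval, use (A1) and $U(s|\bar\rho)\ge c(1+s+U(s)_+)$.

Second, with $D_t=\partial_t+\xi\cdot\nabla$,
$$D_tq+P'(\bar\rho)\nabla\cdot\xi=0\ \text{ on }\{\bar\rho>0\},\qquad |D_tq|\le C|q|\ \text{ in type III}.\tag{3.2}$$
The identity is (1.1). In type III, $P'(\bar\rho)=(m-1)q_+$. So the smooth function $D_tq$ vanishes on the regular level set $\{q=0\}$, and the bound follows.

**Lemma 3.2.** *For $\rho\in\mathcal K$ and each fixed $\lambda>0$,*
$$\|\rho-\bar\rho\|_{L^1}^2\le C\mathcal B(\rho),\qquad \int\eta|\rho-\bar\rho|\le\lambda^{-1}\mathcal B(\rho)+C_\lambda\omega,\tag{3.3}$$
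*where $C_\lambda\le C\lambda$ if $\lambda\le1$. Moreover,*
$$\delta^2\!\int_\Sigma\rho\le C(\mathcal B(\rho)+\omega)\ \text{ in type II},\qquad \delta\!\int_\Sigma\rho\le C(\mathcal B(\rho)+\omega)\ \text{ in type III}.\tag{3.4}$$

*Proof.* Since $(U^*)'(q)=\bar\rho$, Fenchel's inequality gives, for $h\ge0$,
$$h|\rho-\bar\rho|\le B(\rho)+\max_\pm U^*(q\pm h|q).\tag{3.5}$$
Take $h=\lambda\eta$. In types I and II the last term is at most $Ch^2$, and $\int\eta^2\le C\omega$.

In type III, $U^*(p)=c\,p_+^{a+1}$ and $h\le\lambda\delta$. The last term vanishes for $q\le-2\lambda\delta$. It is at most $C(\lambda\delta)^{a+1}$ for $|q|<2\lambda\delta$, and at most $Ch^2q^{a-1}$ for $q\ge2\lambda\delta$. By the coarea formula its integral is at most $C(\lambda^{a+2}+\lambda^2)\omega$. This proves the second bound in (3.3).

For a small constant $h$, the same argument gives $h\|\rho-\bar\rho\|_{L^1}\le\mathcal B+Ch^2$. Choosing $h=c\|\rho-\bar\rho\|_{L^1}$ proves the first bound.

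Finally, $\eta\ge\delta/9$ on $\Sigma$, while $\int_\Sigma\bar\rho$ is $O(\delta)$ in type II and $O(\delta^{a+1})$ in type III. So (3.4) follows from (3.3). ∎

Since $\mathcal I(\bar\rho)$ may be infinite, we measure the Fisher information against a nearby density. Let $Y_t$ be the flow of the time dependent field $\xi$, and put $r(t)=(Y_t)_\#r(0)$. Here $r(0)=\bar\rho(0)$ in types I and II. In type III, $r(0)=Z^{-1}\chi_\delta^2\bar\rho(0)$, with $Z$ normalizing the mass.

**Lemma 3.3.** *We have $\mathcal M_t(r(t))+\mathcal M_0(\rho^0)+\varepsilon^2(1+\mathcal I(r(0)))\le C\omega$.*

*Proof.* Note that $\bar\rho(t)=(Y_t)_\#\bar\rho(0)$. In types I and II we thus have $r=\bar\rho$, and $\mathcal M(\bar\rho)\le C\varepsilon|\Sigma|\le C\omega$.

In type III, $r=Z^{-1}\tilde\chi^2\bar\rho$, where $\tilde\chi=\chi_\delta(0,Y_t^{-1})$ and $0\le1-Z\le C\delta^{a+1}$. By (3.2), $q$ changes along the flow by a factor bounded above and below. Hence $\tilde\chi=1$ for $q\ge C\delta$ and $\tilde\chi=0$ for $q\le\delta/C$. Also $|\nabla\tilde\chi|\le C/\delta$.

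It follows that $\mathcal B(r)\le C\delta^{a+2}+C(1-Z)^2$. The integrand $|2\nabla\sqrt r-b\sqrt r|^2$ of $\mathcal J(r)$ is $O(\delta^{a-2})$ and is supported in $\{\delta/C\le q\le C\delta\}$. So $\mathcal M(r)\le C\delta^{a+2}$. Similarly $\mathcal I(r(0))\le C\int_\delta^1s^{a-2}ds\le C\omega/\varepsilon^2$.

If $m\ge2$, then $\rho^0=r(0)$. If $m<2$, then $a>1$ and $\mathcal M_0(\bar\rho(0))\le C\varepsilon\int_0^{2\delta}s^{a-2}ds\le C\delta^{a+2}$. ∎

**Lemma 3.4.** *For $\rho\in\mathcal K$,*
$$\varepsilon\,|\mathcal I(\rho)-\mathcal I(r)-\mathcal J(\rho)|\le\tfrac12\mathcal B(\rho)+C\omega,\tag{3.6}$$
$$\varepsilon\,|\mathcal I'(\rho)[\xi]-\mathcal I'(r)[\xi]|\le C(\mathcal M(\rho)+\omega).\tag{3.7}$$

*Proof.* In all three types $b$ is tangent, and
$$\varepsilon(1+|b|^2+|\nabla b|+|\nabla\chi_\delta|)\le C\eta .$$
We have $\mathcal I(\rho)=\mathcal J(\rho)-\int\rho(2\nabla\cdot b+|b|^2)$. Subtract the same identity for $r$, then use Lemma 3.3 and (3.3) with $\lambda$ large. This gives (3.6).

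Put $y=\nabla\log\rho-b$. If $A=\nabla w$ is symmetric, then
$$-\tfrac12\mathcal I'(\rho)[w]=\int\rho\,y\cdot Ay+\int j\cdot\nabla\rho-\int\rho\,b\cdot Ab,\qquad j=2Ab+\nabla\operatorname{tr}A.\tag{3.8}$$
Take $w=\xi$. We claim that
$$\varepsilon\mathcal I'(\rho)[\xi]=\int f_0\rho+O(\mathcal M(\rho)+\omega),$$
where $f_0$ is independent of $\rho$ and $|f_0|\le C\eta$. Then (3.7) follows from (3.3) and Lemma 3.3. Only the term $\int j\cdot\nabla\rho$ needs an argument.

In type I, both $b$ and $\xi$ are tangent gradients. Differentiate $\xi\cdot\nu=0$ along $b$, and $b\cdot\nu=0$ along $\xi$. Symmetry of the second fundamental form gives $\nu\cdot(\nabla\xi)b=\nu\cdot(\nabla b)\xi$. Therefore
$$j\cdot\nu=\partial_\nu(\xi\cdot b+\nabla\cdot\xi)=-\partial_t\partial_\nu\log\bar\rho=0,$$
and integration by parts proves the claim.

In types II and III, the field $2Ab+\chi_\delta\nabla\operatorname{tr}A$ vanishes near $\partial\Omega$, so this part of $j$ can be integrated by parts. The remaining part contributes at most
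$$C\varepsilon\int_\Sigma\rho(|y|+|b|)\le C\varepsilon\mathcal J(\rho)+C\delta^2\int_\Sigma\rho,$$
and (3.4) applies. ∎

By (3.6) we can fix $C_0$ so that
$$\mathcal G_t(\rho)=\mathcal B_t(\rho)+\varepsilon\mathcal I(\rho)-\varepsilon\mathcal I(r(t))+C_0\omega$$
satisfies
$$\tfrac12\mathcal M+\omega\le\mathcal G\le C(\mathcal M+\omega).\tag{3.9}$$

### 3.3. One step estimate and upper bound

For a tangent field $w$ put
$$\mathcal T(\sigma,w)=-\int P(\sigma|\bar\rho)\nabla\cdot w-\int(\sigma-\bar\rho)\big(P'(\bar\rho)\nabla\cdot w+w\cdot\nabla q\big),$$
$$\mathcal S(\sigma,w)=\mathcal T(\sigma,w)+\varepsilon\mathcal I'(\sigma)[w].$$
Since $\nabla P(\bar\rho)=\bar\rho\nabla q$, we also have $\mathcal T(\sigma,w)=-\int P(\sigma)\nabla\cdot w-\int\sigma w\cdot\nabla q$.

In the next proposition, quantities without a time label are evaluated at $t_{k+1}\le T$.

**Proposition 3.5.** *Let $\zeta$ be tangent, with $\|\zeta\|_\infty\le1$ and $\tau\|\nabla\zeta\|_\infty\le c_*/2$. In types I and II assume also $\|\nabla\zeta\|_\infty\le1$. Then $\sigma=S_{\xi+\zeta}\rho^k$ satisfies*
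$$\mathcal G(\sigma)\le\mathcal G_{t_k}(\rho^k)+C\tau\mathcal G(\sigma)+\tau\mathcal S(\sigma,\zeta),\tag{3.10}$$
$$\mathcal G(\rho^{k+1})+\frac\tau4\int\rho^{k+1}|v^{k+1}-\xi|^2\le\mathcal G(\sigma)+\tau\int\sigma|\zeta|^2+C\tau\big(\mathcal G(\sigma)+\mathcal G(\rho^{k+1})\big),\tag{3.11}$$
*with $C$ independent of $\zeta$.*

*Proof.* Write $w=\xi+\zeta$.

*Step 1: Fisher information.* By (2.2), the second derivative of $t\mapsto\mathcal I(r(t))$ is bounded by $C(1+\mathcal I(r(0)))$. Lemma 3.3 therefore gives
$$\varepsilon\mathcal I(r(t_{k+1}))-\varepsilon\mathcal I(r(t_k))=\tau\varepsilon\mathcal I'(r)[\xi]+O(\tau\omega).$$
By (2.3) and (3.7), the Fisher terms in $\mathcal G(\sigma)-\mathcal G_{t_k}(\rho^k)$ are at most $C\tau\mathcal G(\sigma)+\tau\varepsilon\mathcal I'(\sigma)[\zeta]$.

*Step 2: internal energy.* Put $g=q(t_k)-q$. Then $\|g\|_{C^1}\le C\tau$ and $g=-\tau\partial_tq+O(\tau^2)$. From (2.4) and the equation for $\sigma$,
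$$\mathcal B(\sigma)-\mathcal B_{t_k}(\rho^k)=\tau\mathcal T(\sigma,w)+\int g(\sigma-\bar\rho)+\mathcal R,$$
where
$$\mathcal R=\int g(\rho^k-\sigma)-U(\rho^k|\sigma)-U^*(q+g|q).$$
The sum $\tau\mathcal T(\sigma,\xi)+\int g(\sigma-\bar\rho)$ equals
$$-\tau\int P(\sigma|\bar\rho)\nabla\cdot\xi-\tau\int(\sigma-\bar\rho)\big(D_tq+P'(\bar\rho)\nabla\cdot\xi\big)+O(\tau^2)\|\sigma-\bar\rho\|_{L^1}.$$
By (3.1)–(3.3), this is at most $C\tau\mathcal G(\sigma)$. So (3.10) follows once we show $\mathcal R\le C\tau\mathcal G(\sigma)$.

*Step 3: the remainder.* In type III with $m\ge2$ we have $\tau\le C\omega$, and it suffices to write
$$\mathcal R\le\int g(\rho^k-\sigma)=-\tau\int\sigma w\cdot\nabla g\le C\tau^2.$$
In the other cases we need the term $U(\rho^k|\sigma)$. We use Fenchel's inequality in the form
$$h(\rho^k-\sigma)-U(\rho^k|\sigma)\le U^*(U'(\sigma)+h\,|\,U'(\sigma)).\tag{3.12}$$

In types I and II, choose $\kappa\in C_c^\infty(0,\infty)$ equal to one near $[\min\bar\rho,\max\bar\rho]$, and take $h=g\kappa(\sigma)$. As a function of the value of $\sigma$, the right side of (3.12) has Lipschitz constant $O(\tau^2)$. At $\sigma=\bar\rho$ it equals $U^*(q+g|q)$. Hence
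$$\mathcal R\le C\tau^2\|\sigma-\bar\rho\|_{L^1}+\int g(1-\kappa(\sigma))(\rho^k-\sigma).$$
Let $H$ be the primitive of $1-\kappa$ that vanishes on $[\min\bar\rho,\max\bar\rho]$. The last integral equals
$$\tau\int g\sigma(1-\kappa(\sigma))\nabla\cdot w-H(\sigma)\nabla\cdot(gw).$$
Since $|H(\sigma)|+\sigma|1-\kappa(\sigma)|\le C|\sigma-\bar\rho|$, we obtain $\mathcal R\le C\tau^2\|\sigma-\bar\rho\|_{L^1}\le C\tau\mathcal G(\sigma)$.

In type III with $m<2$, we have $a>1$. Take $h=g$ and put $p=U'(\sigma)$. Then $\mathcal R\le\int N$, where
$$N=c\,g^2\int_0^1(1-\theta)\big[(p+\theta g)_+^{a-1}-(q+\theta g)_+^{a-1}\big]d\theta .$$
On $\{q\ge\delta\}$ we have $|g|\le q/2$. There $N\le0$ if $p\le q$, and otherwise
$$N\le C\tau^2\int_q^ps^{a-2}ds\le\frac{C\tau^2}q(\sigma-\bar\rho)\le C\tau\eta|\sigma-\bar\rho|.$$
On $\{q<\delta\}$, using $\tau\le C\delta^3$,
$$N\le C\tau^2(p+\delta^2)^{a-1}\le C\tau\delta(p+\delta^2)^a\le C\tau(\delta\sigma+\delta^{2a+1}).$$
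Since $2a+1\ge a+2$, Lemma 3.2 gives $\mathcal R\le C\tau\mathcal G(\sigma)$. This completes the proof of (3.10).

*Step 4: minimality.* For admissible $(\rho,v)$, (2.1) gives $\int\phi\rho=\int\phi\rho^k-\tau\int\rho v\cdot\xi$. Up to a constant, the cost in (1.2) is therefore
$$\mathcal G(\rho)+\frac\tau2\int\rho|v-\xi|^2-\frac\tau2\int\rho|\xi|^2+\frac12\int(\rho-\bar\rho)\,W*(\rho-\bar\rho).$$
Now let $(\rho,v)=(\rho^{k+1},v^{k+1})$ and compare with $(\sigma,w)$. We get
$$\mathcal G(\rho)+\frac\tau2\int\rho|v-\xi|^2\le\mathcal G(\sigma)+\frac\tau2\int\sigma|\zeta|^2+\int\psi(\rho-\sigma),$$
where $\psi=\frac\tau2|\xi|^2-W*\big(\frac{\rho+\sigma}2-\bar\rho\big)$. Subtracting the two constraints gives, for every Lipschitz $\varphi$,
$$\int\varphi(\rho-\sigma)=\tau\int\nabla\varphi\cdot\big[\rho(v-\xi)+(\rho-\sigma)\xi-\sigma\zeta\big].\tag{3.13}$$
By (3.3), $\|\nabla\psi\|_\infty^2+\|\rho-\sigma\|_{L^1}^2\le C(\mathcal G(\rho)+\mathcal G(\sigma))$. Taking $\varphi=\psi$ and applying Young's inequality proves (3.11). ∎

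*Proof of Theorem 3.1(i).* With $\zeta=0$, Proposition 3.5 gives
$$\mathcal G_{t_{k+1}}(\rho^{k+1})+\frac\tau4\int\rho^{k+1}|v^{k+1}-\xi|^2\le(1+C\tau)\mathcal G_{t_k}(\rho^k).$$
By Lemma 3.3 and (3.9), $\mathcal G_0(\rho^0)\le C\omega$. Hence
$$\max_{t_k\le T}\mathcal G_{t_k}(\rho^k)+\tau\sum_{0<t_k\le T}\int\rho^k|v^k-\xi(t_k)|^2\le C\omega.\tag{3.14}$$
The claim follows from (3.3), (3.9) and $\mathcal D\le\mathcal B$. ∎

### 3.4. Lower bound

We construct a direction along which $\mathcal G$ decreases unless the density differs from $\bar\rho$ by a definite amount. Below, $o(\omega)$ refers to $\varepsilon\to0$ and is uniform in time.

**Lemma 3.6.** *Under the hypotheses of Theorem 3.1(ii), for each $t\in[t',t'']$ there are a tangent field $\zeta$ and a Lipschitz function $f$ such that*
$$|\zeta|+|f|\le C\eta,\qquad \varepsilon|\nabla f|\le C\delta\eta,\qquad\int\bar\rho|\zeta|^2=o(\omega),\tag{3.15}$$
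*and, for all $\sigma\in\mathcal K$,*
$$\mathcal S(\sigma,\zeta)\le-c\,\omega+\int f(\sigma-\bar\rho)+C\delta\,\mathcal G(\sigma).\tag{3.16}$$
*Moreover, $\|\nabla\zeta\|_\infty$ is $O(\delta)$ in type II and $O(1)$ in type III.*

*Proof. Type III.* Here $a\le4$. Choose $c_0>0$ so small that $q<-c_0$ on $\partial\Omega$, and that $|\nabla q|^2$ and $|\nabla q|^2-q\Delta q$ have positive lower bounds on $\{|q|\le c_0\}$. Put
$$\gamma(s)=\varepsilon s^{-3}\chi\Big(\frac s{2\delta}\Big)\Big(1-\chi\Big(\frac{2s}{c_0}\Big)\Big),\qquad \zeta=-\chi\Big(3+\frac{2q}{c_0}\Big)\Big(\int_q^\infty\gamma\Big)\nabla q .$$
This is a gradient field that vanishes near $\partial\Omega$, and $|\zeta|\le C\eta$. Write $\nabla\zeta=A_0+A_1$, with $A_0=\gamma(q)\nabla q\otimes\nabla q\ge0$. With $\ell=\delta+q_+$, differentiation gives, for $0\le i\le3$,
$$|\nabla^iA_0|\le C\eta\ell^{-1-i},\qquad|\nabla^iA_1|\le C\eta\ell^{-i},\qquad|\nabla^ib|\le C\ell^{-1-i}.$$
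Define
$$F_A=\nabla\cdot(2Ab+\nabla\operatorname{tr}A)+b\cdot Ab,\qquad f=2\varepsilon F_{\nabla\zeta}-P'(\bar\rho)\nabla\cdot\zeta-\zeta\cdot\nabla q .$$
Since $\varepsilon\le\ell^3$ and $P'(\bar\rho)=(m-1)q_+$, we obtain $|\nabla\zeta|\le C$, $|f|\le C\eta$, $|\nabla f|\le C\eta/\ell$ and $\varepsilon|F_{A_1}|\le C\eta^2$. Because $a\le4$,
$$\int\bar\rho\,\eta^2\le C\varepsilon^2\int_\delta^1s^{a-4}ds=o(\omega).$$
This proves (3.15), and shows that $\varepsilon\int\bar\rho F_{A_1}=o(\omega)$.

By (3.8), with $y=\nabla\log\sigma-b$,
$$\mathcal S(\sigma,\zeta)=-\int P(\sigma|\bar\rho)\nabla\cdot\zeta-2\varepsilon\int\sigma\,y\cdot(\nabla\zeta)y+\int f(\sigma-\bar\rho)+2\varepsilon\int\bar\rho\,(F_{A_0}+F_{A_1}).$$
The first two terms are at most $C\delta\mathcal G(\sigma)$, because $P(\sigma|\bar\rho)\ge0$, $A_0\ge0$ and $|A_1|\le C\delta$.

On the support of $A_0$ we have $b=\nabla\log\bar\rho=a\nabla q/q$. Integrating by parts and using the coarea formula,
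$$\begin{aligned}\int\bar\rho F_{A_0}&=\int\Delta\bar\rho\,\operatorname{tr}A_0-\bar\rho\,b\cdot A_0b\\&=-a\int\bar\rho\,\gamma(q)\frac{|\nabla q|^2}{q^2}\big(|\nabla q|^2-q\Delta q\big)\le-c\,\varepsilon\int_{4\delta}^{c_0/2}s^{a-5}ds .\end{aligned}$$
Thus $\varepsilon\int\bar\rho F_{A_0}\le-c\omega$, which proves (3.16).

*Type II.* Let $\Theta$ be smooth, with $\Theta(s)=s$ near $0$ and $\Theta=0$ on $[1,\infty)$. Near $\partial\Omega$ put $\mu=\nabla\bar\rho\cdot\nabla d$, and define
$$\zeta=-\varepsilon\,\Theta(d/\delta)\,\mu\nabla d,\qquad e=\Theta''(d/\delta)\,\mu\nabla d,$$
$$f=-2\varepsilon\nabla\cdot e-P'(\bar\rho)\nabla\cdot\zeta-\zeta\cdot\nabla q .$$
All three are supported in $\{d\le\delta\}$, where $b=0$. There
$$|\zeta|\le C\varepsilon,\qquad|\nabla\zeta|+|f|\le C\delta,\qquad|\nabla f|\le C,\qquad\nabla(\nabla\cdot\zeta)=-e+O(\delta).$$
This gives (3.15). From the definition of $\mathcal I'$,
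$$\varepsilon\mathcal I'(\sigma)[\zeta]\le2\varepsilon\int e\cdot\nabla\sigma+C\delta\Big(\varepsilon\mathcal J(\sigma)+\varepsilon\int_\Sigma\sigma\Big).$$
The field $e$ vanishes near $\partial\Omega$. So (3.1) and (3.4) yield
$$\mathcal S(\sigma,\zeta)\le2\varepsilon\int e\cdot\nabla\bar\rho+\int f(\sigma-\bar\rho)+C\delta\mathcal G(\sigma).$$
Finally, $\int_0^1\Theta''=-1$, and hence
$$\int e\cdot\nabla\bar\rho=\int\Theta''(d/\delta)\mu^2=-\delta\int_{\partial\Omega}(\partial_\nu\bar\rho)^2+O(\delta^2)\le-c\delta .$$
Since $\varepsilon\delta=\omega$, this proves (3.16). ∎

*Proof of Theorem 3.1(ii).* Fix $K\ge1$, to be chosen below, and let $\varepsilon$ be small depending on $K$. Constants depend on $K$ only where indicated.

For $t'<t_{k+1}\le t''$, take $\zeta$ and $f$ from Lemma 3.6 at time $t_{k+1}$. Since $\eta\le2\delta$, Proposition 3.5 applies to $K\zeta$. Let $\sigma=S_{\xi+K\zeta}\rho^k$. By (3.16) and (3.3), $\mathcal S(\sigma,K\zeta)\le CK\mathcal G(\sigma)$. For small $\tau$, (3.10) and (3.14) then give
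$$\mathcal G(\sigma)\le2\mathcal G_{t_k}(\rho^k)\le C\omega .$$
Using (3.3), (3.15) and $\int\bar\rho\eta^2\le C\omega$, we deduce
$$\int\sigma|\zeta|^2=o(\omega),\qquad \int(\sigma+\rho^{k+1})\eta^2+\int\eta|\sigma-\rho^{k+1}|\le C\omega .$$
Apply (3.13) with $\varphi=f$ and with $K\zeta$ in place of $\zeta$. As $\tau|\nabla f|\le C\delta\eta$,
$$\Big|\int f(\sigma-\rho^{k+1})\Big|\le C_K\delta\Big(\omega+\int\rho^{k+1}|v^{k+1}-\xi|^2\Big).$$
Combining these bounds with (3.10), (3.11) and (3.16) gives
$$\begin{aligned}\frac{\mathcal G_{t_{k+1}}(\rho^{k+1})-\mathcal G_{t_k}(\rho^k)}\tau\le{}&(C-cK)\omega+CK\int\eta|\rho^{k+1}-\bar\rho^{k+1}|\\&+C_K\delta\int\rho^{k+1}|v^{k+1}-\xi|^2+C_K\,o(\omega).\end{aligned}$$
Multiply by $\tau$ and sum over $k$. By (3.14), the left side is at least $-C\omega$, and the terms on the second line sum to $C_K\,o(\omega)$. Choosing first $K$ large and then $\varepsilon$ small, we obtain
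$$\tau\sum_{t'<t_k\le t''}\int\eta|\rho^k-\bar\rho^k|\ge c\,\omega.\tag{3.17}$$
Since $\eta\le2\delta$, this proves the $L^1$ bound.

For the bound on $\mathcal D$, it is enough to show that for every $\theta>0$,
$$\int\eta|\rho^k-\bar\rho^k|\le\theta\omega+C_\theta\,\mathcal D(\rho^k|\bar\rho^k).\tag{3.18}$$
On $\{\bar\rho>0\}$ the integrands of $\mathcal B$ and $\mathcal D$ agree. There we use (3.5) with $h=\lambda\eta$ and $\lambda$ small, as in Lemma 3.2.

In type III there remains the set $\{q\le0\}$, where $\eta=\delta$. Split it at $q=-R\delta$. On the outer part, $\delta\rho^k\le R^{-1}|q|\rho^k$. On the inner part, Young's inequality gives $\delta\rho^k\le\lambda\delta^{a+1}+C(\lambda)U(\rho^k)$. Hence
$$\delta\int_{\{q\le0\}}\rho^k\le R^{-1}\mathcal B(\rho^k)+CR\lambda\,\delta^{a+2}+C(\lambda)\mathcal D(\rho^k|\bar\rho^k).$$
Since $\mathcal B(\rho^k)+\delta^{a+2}\le C\omega$, choosing $R$ large and then $\lambda$ small proves (3.18). Inserting (3.18) into (3.17) with $\theta$ small finishes the proof. ∎

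**Remark 3.7 (Other data and domains).** The initial datum enters only through $\mathcal M_0(\rho^0)\le C\omega$, so the theorem holds for every $\rho^0\in\mathcal K$ with this property. On a flat torus there are no boundary terms, and the proof for type I gives first order convergence to every smooth positive solution.

**Remark 3.8 (Choice of $\beta$).** In types I and II, the proof of (i) uses $\tau\le C\varepsilon$ only to make $\tau$ small and to bound $\tau^2+\tau\varepsilon$ by $C\omega$. Adding $\tau^2$ to $\mathcal G$ gives (i) for independent small $\tau$ and $\varepsilon$, with right side $C(\omega+\tau^2)$. In type II, the choice $\beta^{-2}=\tau^{1/3}$ therefore restores first order.

## 4. Examples

In this section $\beta$ is fixed.

### 4.1. Heat equation

For $U=\rho\log\rho$ and $V=W=0$, every smooth positive solution is of type I. The relative entropy is $O(\tau^2)$ and the $L^1$ error is $O(\tau)$. This is the order observed numerically in [13].

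### 4.2. Fokker–Planck equation

For a positive solution, the no-flux condition reads
$$U''(\bar\rho)\partial_\nu\bar\rho=-\partial_\nu(V+W*\bar\rho).$$
So type II occurs exactly when the force has a nonzero normal component somewhere on the boundary. Take $U=\rho\log\rho$, $V=x^2/2$, $W=0$ and $\Omega=(-1,1)$. For every smooth positive solution, the relative entropy averaged over any fixed time interval is $\asymp\tau^{3/2}$.

### 4.3. Porous medium and aggregation diffusion equations

Let $U=\rho^m/(m-1)$, $V=\lambda_1|x|^2/2$, $W=\lambda_2|x-y|^2/2$ and $\lambda=\lambda_1+\lambda_2$. Take $q=\alpha_0(t)-\alpha_1(t)|x|^2/2$, with positive coefficients giving mass one initially. The identity in (3.2) holds provided
$$\alpha_0'=-n(m-1)(\alpha_1-\lambda)\alpha_0,\qquad\alpha_1'=-\big(2+n(m-1)\big)(\alpha_1-\lambda)\alpha_1 .$$
These solutions are of type III as long as their support stays inside $\Omega$. The case $\lambda=0$ gives the Barenblatt profiles.

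For $m=2$, the exponent in the porous medium test of [13], Theorem 3.1 gives
$$\max_k\|\rho^k-\bar\rho^k\|_{L^2}\asymp\tau^{1/2},\qquad\max_k\|\rho^k-\bar\rho^k\|_{L^1}\ge c\,\tau^{2/3}.$$
Both statements remain true when the maximum is taken over any fixed later time interval. In general, the $L^1$ lower bound $\tau^{m/(3(m-1))}$ rules out first order in $L^1$ for every $m>3/2$.

## 5. Discussion

First order consistency of (1.2) becomes first order convergence for solutions of type I, and for free boundaries with $m<5/4$. In every other case covered by (A2) the order is lower, and Theorem 3.1 determines it exactly in relative energy.

Like the consistency theorem of [13], these estimates concern the time discretization only. They require $U''>0$ and a smooth solution or a smooth nondegenerate pressure. For free boundaries with $m\ge2$, they also require prepared initial data. We have not determined the exact $L^1$ order in the cases where order is lost.
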